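# Confidence-Based Abstention: Tight Feature Bounds for Matching Stump Ensembles with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting with abstention returns two ensembles, a predictor and a rejector. A confidence-based rule uses a single score and abstains when its magnitude is small. We determine how many features this score needs in order to reproduce exactly, outside a margin $\rho$, every pair of stump ensembles on $n$ Boolean variables. The features are arbitrary, and the score is linear in them with unrestricted weights. For each fixed $\rho$, the answer is $\Theta(n^{k(\rho)})$, where $k(\rho)\sim\log(1/\rho)/\sqrt{32\rho}$ as $\rho\to0$. Polynomial features attain this bound. Learning an input-dependent threshold helps little: if it is linear in at most $\kappa n/\log^2 n$ features, with $\kappa>0$ depending on $\rho$, the exponent drops by at most one. In contrast, $n+1$ threshold features reduce the exponent to one. We also show that, for constant thresholds, polynomial features are optimal up to an absolute constant power for all $n$ and $\rho$ simultaneously.

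## 1 Introduction

A classifier that may abstain has two decisions to make: whether to answer, and what to answer. When the distribution is known, one real-valued score settles both, since it is optimal to abstain where the conditional probability is close to $\frac12$ [6]. Confidence-based methods imitate this solution. They learn a score $f$ and abstain when $|f(x)|\le\gamma$ [1].

Cortes, DeSalvo and Mohri [7, 8] proposed to learn a predictor $h$ and a separate rejector $r$ instead. In [7], they gave margin bounds and a boosting algorithm for ensembles of such pairs. They motivated the model with a one-dimensional example whose best abstention region cannot be obtained by thresholding the best linear predictor. That example fixes the family of scores, so it leaves open whether a few additional features would close the gap. Appendix A discusses other related work.

In this paper, we determine how far the example can be strengthened in the setting of their margin bounds. We consider pairs of stump ensembles on $\{-1,+1\}^n$. We ask for the least dimension $d(n,\rho)$ of a linear space of scores that reproduces each pair wherever the pair has margin $\rho$. We prove three results.

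- For each fixed $\rho\in(0,1)$, we have $d(n,\rho)=\Theta(n^{k(\rho)})$. Here $k(\rho)$ is the least degree of a polynomial solving a problem in two variables, and $k(\rho)\sim\log(1/\rho)/\sqrt{32\rho}$ as $\rho\to0$.
- For fixed $\rho$, suppose that the threshold is also learned, from a linear space of dimension $1\le d'\le\kappa n/\log^2n$, where $\kappa>0$ depends on $\rho$. Then the score still needs $\Omega(n^{k(\rho)}/d')$ features. With $d'=n+1$, it needs only $n+1$.
- For all $n$ and $\rho$, $\log d(n,\rho)$ is within an absolute constant factor of the logarithm of the number of multilinear monomials of degree at most $k(\rho)$.

The best earlier lower bounds that we know of come from the sign-rank of intersections of two halfspaces. They give $n^{\Omega(\log n)}$ at a margin of order $1/n$ [5], where we obtain $\exp(\Theta(\sqrt n\log^2n))$. They give $2^{\Omega(\sqrt n)}$ with no restriction on the margin [4], whereas we obtain $2^{\Omega(n)}$ already at margin $(\log n/n)^2$. Our bounds rely on the presence of three decisions, and they do not improve those sign-rank results.

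Section 2 sets up the two models. Section 3 states the results and explains the main argument. Section 4 translates them into statements about the abstention loss. The longer proofs are in Appendices B to D.

## 2 Preliminaries

Throughout, $\mathcal X=\{-1,+1\}^n$, logarithms are natural, and $N(n,k)=\sum_{i\le k}\binom ni$. The degree of a polynomial is its total degree.

### 2.1 Ensembles with abstention

A pair $(h,r)$ abstains when $r(x)\le0$ and otherwise predicts the sign of $h(x)$. For a cost $c\in(0,\frac12)$, its expected loss is
$$R(h,r)=\mathbb E\big[1_{yh(x)\le0}1_{r(x)>0}+c\,1_{r(x)\le0}\big].$$

An *ensemble* is a convex combination of the stumps $\pm1,\pm x_1,\dots,\pm x_n$. Equivalently, it is an affine function bounded by one in absolute value on $\mathcal X$. Pairs of ensembles form the family $\mathcal F$ of [7] for these base functions. For fixed $c$ and sample size $m$, the complexity term in the margin bound of [7, Corollary 3] is then $O(\rho^{-1}\sqrt{\log n/m})$.

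Our main argument applies to more general ways of combining ensembles. A *rule on $q$ ensembles* is a triple $Z=(Z_-,Z_0,Z_+)$ of disjoint, non-empty, relatively open subsets of $[-1,1]^q$. Given a tuple of ensembles $\mathbf e=(e_1,\dots,e_q)$, the rule abstains if $\mathbf e(x)\in Z_0$ and predicts $\pm1$ if $\mathbf e(x)\in Z_\pm$. It imposes nothing at other points.

Predictor-rejector pairs with margin $\rho\in(0,1)$ correspond to $\mathbf e=(h,r)$ and to the rule $Z^\rho$ given by
$$Z_0^\rho=\{z:z_2<-\rho\},\qquad Z_\pm^\rho=\{z:\pm z_1>\rho,\ z_2>\rho\}.$$

### 2.2 Confidence-based rules

A score $f$ and a threshold function $g$ define the pair $(f,|f|-g)$. We say that $(f,g)$ *matches* $\mathbf e$ if, for all $x\in\mathcal X$,
$$\mathbf e(x)\in Z_0\ \Rightarrow\ |f(x)|\le g(x),\qquad \mathbf e(x)\in Z_\pm\ \Rightarrow\ \pm f(x)>\max(g(x),0).\tag{1}$$
Two linear spaces $(V,W)$ of functions on $\mathcal X$ match $\mathbf e$ if some $(f,g)\in V\times W$ does.

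In the usual confidence-based model, $W$ is the space $\mathbb R$ of constants. The space $V$ may be the span of the base classifiers available to AdaBoost, or the function space of a kernel. We place no bound on the features or on their weights.

Let $d_Z(n)$ be the least dimension of a space $V$ such that $(V,\mathbb R)$ matches every tuple of ensembles. We write $d(n,\rho)=d_{Z^\rho}(n)$.

## 3 Theoretical analysis

We first construct scores from polynomials. We then show that no other features do substantially better, first for a fixed rule and then for margins that shrink with $n$.

### 3.1 Polynomial scores

The *degree* of a rule $Z$ is the least degree of a polynomial $p$ in $q$ variables such that
$$|p|\le1\text{ on }Z_0,\qquad \pm p\ge1\text{ on }Z_\pm.\tag{2}$$
We denote the degree of $Z^\rho$ by $k(\rho)$.

**Lemma 1.** *If $Z$ has finite degree $k$, then $d_Z(n)\le N(n,k)$.*

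*Proof.* Fix $\mathbf e$, and let $p$ of degree $k$ satisfy (2). Let $\tilde p(z)$ be the average of $p$ over the box $(1-\epsilon)z+\epsilon[-1,1]^q$. This is a polynomial of degree at most $k$. For small $\epsilon$, the box of each value $\mathbf e(x)$ lying in one of the three regions is contained in that region. Since $p$ is not constant, it is not constant on any box, so the inequalities on $Z_\pm$ become strict. Thus $(\tilde p\circ\mathbf e,1)$ satisfies (1). The score $\tilde p\circ\mathbf e$ is in the span of the multilinear monomials of degree at most $k$. $\square$

**Theorem 2** (Degree of a pair). *For every $\rho\in(0,1)$, we have $2\le k(\rho)<\infty$. As $\rho\to0$,*
$$k(\rho)=(1+o(1))\frac{\log(1/\rho)}{\sqrt{32\rho}}.$$

See Appendix B for the proof.

### 3.2 Lower bound for arbitrary features

The hard ensembles are plain majority votes of constant size. A *selection* $S$ is an ordered list of $qs$ distinct coordinates, cut into $q$ blocks of size $s$. Let $\mathbf e_S(x)$ be the tuple of the $q$ block averages of $x$.

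**Theorem 3** (Main lower bound). *Let $Z$ be a rule of finite degree $k$. There are constants $s$ and $C$, depending only on $Z$, such that the following holds for all $n\ge C$. If $\dim V=d$, $\dim W=d'\ge1$, and $S$ is a uniformly random selection, then*
$$\mathbb P\big[(V,W)\text{ matches }\mathbf e_S\big]\le C\,d'\left(\frac{d+d'}{n^k}+\frac{\log^2n}{n}\right).$$

Thus, with a constant threshold, any $o(n^k)$ features fail on almost every selection. By averaging, the same is true of random features drawn independently of $S$.

The proof is in Appendix C. Its main difficulty is that (1) gives no upper bound on the score at accepted points. We overcome this by studying the square of the score. After a rescaling, the conditional expectation of $f^2$ given $\mathbf e_S$ is close to a polynomial of bounded degree. Such a polynomial is controlled by its values on the abstention region, which bounds the $L_2$ norm of $f$ by a constant multiple of that of $g$. The conditional expectation of $fg$ then nearly satisfies (2) and is close to a polynomial of degree less than $k$, which is impossible.

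**Corollary 4.** *Every rule $Z$ of finite degree $k$ satisfies $d_Z(n)=\Theta(n^k)$. Moreover, for each fixed $\rho\in(0,1)$, there is $\kappa>0$ such that the following hold for $Z^\rho$ and all large $n$.*

1. *$\kappa n^{k(\rho)}\le d(n,\rho)\le N(n,k(\rho))$.*
2. *If $(V,W)$ matches every pair and $1\le\dim W\le\kappa n/\log^2n$, then $\dim V\ge\kappa n^{k(\rho)}/\dim W$.*
3. *Some spaces with $\dim V=\dim W=n+1$ match every pair.*

*Proof.* The first statement and item 1 follow from Lemma 1 and from Theorem 3 with $d'=1$. For item 2, recall that $k=k(\rho)\ge2$. For small $\kappa$, the terms $Cd'^2/n^k$ and $Cd'\log^2n/n$ are therefore at most $\frac14$ each, so $Cdd'/n^k\ge\frac12$. For item 3, let $V$ and $W$ both be the affine functions, and take $f=h$ and $g=-r/\rho$. $\square$

Items 2 and 3 describe an abrupt transition. The exponent of $\dim V$ stays at least $k(\rho)-1$ until the threshold has, up to logarithmic factors, as many parameters as the rejector itself.

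### 3.3 Vanishing margins

The constants in Corollary 4 depend on $\rho$. The next result is less precise, but it is uniform in both parameters.

**Theorem 5** (All margins). *There is an absolute constant $\kappa>0$ such that, for all $n\ge1$ and $\rho\in(0,1)$,*
$$N(n,k(\rho))^\kappa\le d(n,\rho)\le N(n,k(\rho)).$$

We prove this in Appendix D. Together with Theorem 2, it gives
$$d(n,n^{-a})=\exp\big(\Theta(n^{a/2}\log^2n)\big)\quad\text{for each fixed }a\in(0,2).$$
It also shows that $d(n,\rho)=2^{\Omega(n)}$ if and only if $\rho=O((\log n/n)^2)$.

## 4 Consequences for learning

A failure to match a pair produces an approximation error that no amount of data removes.

**Corollary 6.** *Suppose that spaces $(V,W)$ of dimensions $d,d'$ do not match the pair $(h,r)$ at margin $\rho$. Then there is a distribution, supported on points where $(h,r)$ has margin $\rho$, for which $(h,r)$ is a Bayes solution and every $(f,g)\in V\times W$ satisfies*
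$$R(f,|f|-g)\ge R(h,r)+\frac{\min(c,\frac12-c)}{d+d'+1}.$$

*Proof.* Each point $x$ constrained by (1) defines a convex subset of $V\times W$, and these finitely many sets have empty intersection. By Helly's theorem, at most $d+d'+1$ of them already have empty intersection. Draw $x$ uniformly from the corresponding points. Label it by a fair coin if the pair abstains, and by the pair's prediction otherwise. The pair is then a Bayes solution. Every $(f,g)$ violates (1) at one of the points, where its conditional excess loss is at least $\min(c,\frac12-c)$. $\square$

The results also limit the reach of calibration arguments. The calibration theorem of [7] concerns the unrestricted minimizer of a surrogate loss, whose predictor is a multiple of the log-odds. Thresholding the log-odds gives the Bayes rule. Suppose, then, that for each pair the span of the base predictors contains the log-odds of some distribution whose Bayes rule agrees with that pair outside the margin. There must be at least $d(n,\rho)$ base predictors, even though $2n+2$ stumps represent all the pairs.

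All of these statements concern representation. We do not claim that the algorithm of [7] finds the hard pairs, and we prove no bound on running time. The excess loss in Corollary 6 also decreases with the dimension. For ordinary classification, strong dimension lower bounds at constant error would resolve open problems in circuit complexity [10].

## 5 Conclusion

We determined the number of features that a confidence-based rule needs to match all pairs of stump ensembles on the Boolean cube. The answer is tight up to a constant factor at each fixed margin, and up to a constant power at all margins. At a fixed margin, most of this cost remains under a learned threshold, unless the threshold has nearly $n$ features of its own. We leave open whether the factor $1/\dim W$ and the logarithms in Corollary 4 can be removed.

## A Extended related work

The examples separating abstention models in [7, 8, 13] concern a prescribed family of scores. Lower bounds against all feature maps are classical for two-valued classification, where the least dimension is the sign-rank [3, 9]. With a constant threshold, our quantity is a three-valued version for partial matrices, closely related to the generalized round-rank of [15].

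If $(f,\gamma)$ matches a pair, then the sign of $f-\gamma$ represents the intersection of two halfspaces outside the margin. This is how [4, 5] yield lower bounds on $d(n,\rho)$.

That reduction cannot give more than $n^{O(\log(1/\rho))}$ for small $\rho$, by the construction of [2, 11]. Indeed, let
$$P(t)=\prod_{i=0}^{\lceil\log_2(1/\rho)\rceil}(t+2^{-i})^2,\qquad \sigma(t)=\frac{P(t)-P(-t)}{P(t)+P(-t)}.$$
The function $\sigma$ is odd, is bounded by one, and is at least $\frac45$ on $[\rho,1]$. Clearing denominators in $\sigma(\pm z_1)+\sigma(z_2)-1$ gives a polynomial of degree $O(\log(1/\rho))$ that separates $Z^\rho_\pm$ from the other two regions. The much larger exponent $k(\rho)$ is therefore the cost of using the same score for both boundaries.

Our proofs use several earlier ideas. Passing from degree to rank by selecting coordinates underlies the pattern matrix method [17], which was combined with Forster's rescaling in [16]. Approximating a quadratic representation by a low-degree polynomial after a random restriction is close in spirit to [12]. The covering argument in Lemma 12 is that of [21]. Lemma 13 is an instance of Sherstov's moment-matching construction [18, 19]. The step that yields the exact exponent is the use of the abstention region to bound the norm of the score, in Lemma 10.

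## B Polynomial scores

Let $T_j$ be the Chebyshev polynomial of degree $j$. We use three classical inequalities for a univariate polynomial $P$ of degree at most $j$ with $|P|\le1$ on $[-1,1]$:

- $|P'(t)|\le j/\sqrt{1-t^2}$ on $(-1,1)$ (Bernstein);
- $|P'|\le j^2$ on $[-1,1]$ (Markov);
- $|P(t)|\le T_j(t)$ for $t\ge1$ (Chebyshev).

Define $\omega(\tau)>0$ by $\cosh\omega(\tau)=\frac{1+3\tau}{1-\tau}$. Then $\omega(\tau)\sim\sqrt{8\tau}$ as $\tau\to0$, and $\omega(\tau)\le4\sqrt\tau$ for $\tau\le\frac12$.

**Lemma 7.** *Let $\tau\in(0,1)$. If $p$ has degree at most $j$ and $|p|\le1$ on $[-1,1]\times[-1,-\tau]$, then*
$$|p(\tau,\tau)-p(-\tau,\tau)|\le\pi j\tau\,e^{j\omega(\tau)}.$$

*Proof.* Let $P(t)=p(\tau,t)-p(-\tau,t)$. Bernstein's inequality in the first variable gives $|P|\le2j\arcsin\tau\le\pi j\tau$ on $[-1,-\tau]$. The map $t\mapsto(2t+1+\tau)/(1-\tau)$ sends this interval to $[-1,1]$ and sends $\tau$ to $\cosh\omega(\tau)$. Apply Chebyshev's inequality and $T_j(\cosh\omega)=\cosh(j\omega)\le e^{j\omega}$. $\square$

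*Proof of Theorem 2.* A polynomial of degree at most one that is bounded by one on $Z_0^\rho$ has slope at most one in $z_1$. It cannot increase by $2$ over a distance $2\rho$, so $k(\rho)\ge2$.

Write $\omega=\omega(\rho)$. If a polynomial of degree $k$ satisfies (2), then continuity and Lemma 7 give $2\le\pi k\rho e^{k\omega}$. Hence $k\omega e^{k\omega}=\Omega(\rho^{-1/2})$, and so
$$k\omega\ge\big(\tfrac12-o(1)\big)\log(1/\rho).$$

For the upper bound, let $j$ be the largest odd integer at most $\rho^{-1/2}$, so that $j\ge\rho^{-1/2}/3$. Define the polynomials
$$K(t)=\Big(\frac{T_j(t)}t\Big)^2,\qquad A(z)=\frac{\int_0^zK}{\int_0^1K}.$$
On $(0,1]$, we have $K(t)=\sin^2(j\arcsin t)/t^2\le\min(j^2,t^{-2})$, so $\int_0^1K\le2j$. On $[0,\rho]$, we have $j\arcsin t\le\pi/2$, so $K\ge(2j/\pi)^2$. Thus $A$ is odd, increasing and bounded by one on $[-1,1]$, and $A(\rho)\ge2j\rho/\pi^2$. Set
$$p(z)=A(z_1)\,T_m\Big(\frac{2z_2+1+\rho}{1-\rho}\Big),\qquad m=\Big\lceil\frac{\log(3\pi^2\rho^{-1/2})}{\omega}\Big\rceil.$$
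Then $|p|\le1$ on $Z_0^\rho$, and $\pm p\ge A(\rho)e^{m\omega}/2\ge1$ on $Z_\pm^\rho$. The degree of $p$ is $2j-1+m=(1+o(1))\log(1/\rho)/(2\omega)$. $\square$

## C Lower bound for arbitrary features

In this appendix, we prove Theorem 3. Expectations over $x$ and the norm $\|\cdot\|_2$ refer to the uniform distribution on $\mathcal X$. For $A\subseteq[n]$, let $\chi_A(x)=\prod_{i\in A}x_i$ and $\widehat F(A)=\mathbb E[F\chi_A]$. We write $g_\pm=\max(\pm g,0)$.

### C.1 Discretization

Let $\Lambda_s=\{-1,-1+2/s,\dots,1\}^q$, which is the range of $\mathbf e_S$.

**Lemma 8.** *There are $s$, $\delta>0$ and $C_0\ge1$, depending only on $Z$, such that:*

*(a) every polynomial $p$ of degree less than $2k$ satisfies $\max_{\Lambda_s}|p|\le C_0\max_{\Lambda_s\cap Z_0}|p|$;*

*(b) no polynomial $p$ of degree less than $k$ satisfies both $|p|\le1+\delta$ on $\Lambda_s\cap Z_0$ and $\pm p\ge1-\delta$ on $\Lambda_s\cap Z_\pm$.*

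*Proof.* The open set $Z_0$ contains a product grid with $2k$ points per side. For large $s$, rounding it to $\Lambda_s$ gives another such grid in $Z_0$, and Lagrange interpolation proves (a).

Suppose that (b) fails for all large $s$ with $\delta=1/s$, and let $p_s$ be the corresponding polynomials. The rounded grids converge to the fixed one, so interpolation bounds the coefficients of $p_s$ uniformly. A subsequence converges to a polynomial of degree less than $k$. Each point of each of the three regions is a limit of points of $\Lambda_s$ in that region. The limit polynomial therefore satisfies (2), contradicting the definition of $k$. $\square$

Fix these constants, and put $\Lambda=\Lambda_s$ and $\ell=qs$. Each value of $\mathbf e_S$ has probability at least $2^{-\ell}$.

**Lemma 9.** *For any $F\colon\mathcal X\to\mathbb R$, any selection $S$ and any $j\ge1$, there is a polynomial $p$ of degree less than $j$ such that*
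$$\big|\mathbb E[F\mid\mathbf e_S=z]-p(z)\big|\le\sum_{A\subseteq S,\ |A|\ge j}|\widehat F(A)|\qquad\text{for all }z\in\Lambda.$$
*For $j=1$, one may take $p=\mathbb E[F]$.*

*Proof.* The function $z\mapsto\mathbb E[\chi_A\mid\mathbf e_S=z]$ vanishes unless $A\subseteq S$, and it is bounded by one. By symmetrization in each block [14], it is a polynomial of degree at most $|A|$. Expand $F$ in characters and let $p$ collect the terms with $|A|<j$. $\square$

### C.2 Normalization

Let $D'=d'+1$ and $D=d+D'$. We may assume that $D\le n^k\le2^n$, since otherwise the theorem is trivial for large $C$.

For each matched selection $S$, fix $(f_S,g_S)$ satisfying (1). Add a small positive constant to $g_S$, so that all inequalities in (1) are strict. Then $f_S$ is linear in a feature vector $\phi(x)\in\mathbb R^d$, and $g_S$ is linear in a feature vector $\psi(x)\in\mathbb R^{D'}$. There are finitely many strict inequalities. We can therefore preserve them while perturbing the vectors $(\phi(x),\psi(x))$ so that any $D$ of them are linearly independent.

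Forster's theorem [9] states the following. Given at least $D$ vectors in $\mathbb R^D$, any $D$ of which are independent, there is an invertible linear map whose images, normalized to unit length, have average outer product $\mathbf I/D$. Thus there are an invertible matrix $\mathbf M$ and a function $\theta>0$ such that $\mathbf u(x)=\theta(x)\mathbf M(\phi(x),\psi(x))$ satisfies
$$\|\mathbf u(x)\|^2=D\ \text{ for all }x,\qquad\mathbb E[\mathbf u\mathbf u^\top]=\mathbf I.$$

Multiply every $f_S$ and $g_S$ by $\theta$, which preserves (1). After a rotation of $\mathbf u$, its first $D'$ coordinates span the functions $\theta\psi_i$. Let $\mathbf v(x)$ be the vector of these coordinates. Then
$$\|\mathbf v(x)\|^2\le D,\qquad\mathbb E\|\mathbf v\|^2=D'.$$

Each $g_S$ is positive on the rejected points, so it is non-zero. Rescaling $(f_S,g_S)$, we obtain
$$f_S=\langle\mathbf w_S,\mathbf u\rangle,\qquad g_S=\langle\mathbf b_S,\mathbf v\rangle,\qquad\|\mathbf w_S\|=\|f_S\|_2,\qquad\|\mathbf b_S\|=\|g_S\|_2=1.$$

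### C.3 Four incompatible properties

Let $\epsilon\in(0,1)$, and let $S$ be a matched selection with $(f,g)=(f_S,g_S)$. Consider the following properties, in which $A$ ranges over the subsets of $S$.

- (P1) $|\widehat{f^2}(A)|\le\epsilon\|f\|_2^2$ whenever $|A|\ge2k$.
- (P2) $|\widehat{fg}(A)|\le\epsilon\|f\|_2$ whenever $|A|\ge k$.
- (P3) $|\widehat{g^2}(A)|\le\epsilon$ whenever $|A|\ge1$.
- (P4) $\|g_-\|_2\le\epsilon$.

**Lemma 10.** *There is $\epsilon>0$, depending only on $Z$, such that no matched selection has all four properties.*

*Proof.* Let $\eta=2^\ell\epsilon$ and $B=2\sqrt{C_0}$. Choose $\epsilon$ so that $\eta(C_0+1)\le\frac12$ and $\eta(2+2B)\le\delta$. Suppose that $S$ has all four properties, and write $\mathbb E_z$ for the expectation given $\mathbf e_S=z$. By (P3) and Lemma 9,
$$|\mathbb E_z[g^2]-1|\le\eta\qquad\text{for all }z\in\Lambda.$$

We first bound $\|f\|_2$. By (P1), the function $z\mapsto\mathbb E_z[f^2]$ is within $\eta\|f\|_2^2$ of a polynomial of degree less than $2k$. On $\Lambda\cap Z_0$, condition (1) gives $0\le\mathbb E_z[f^2]\le\mathbb E_z[g^2]\le2$. Lemma 8(a) yields
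$$\|f\|_2^2\le\max_{z\in\Lambda}\mathbb E_z[f^2]\le C_0\big(2+\eta\|f\|_2^2\big)+\eta\|f\|_2^2.$$
Hence $\|f\|_2\le B$.

Next, let $G(z)=\mathbb E_z[fg]$. By (P2), $G$ is within $\eta B$ of a polynomial $p$ of degree less than $k$. On $\Lambda\cap Z_0$, we have $|G(z)|\le\mathbb E_z[g^2]\le1+\eta$. At a point with $\mathbf e_S(x)\in Z_\pm$, condition (1) gives
$$\pm fg=|f|g_+-|f|g_-\ge g^2-g_-^2-|f|g_-.$$
By (P4) and the Cauchy-Schwarz inequality, every $z\in\Lambda\cap Z_\pm$ therefore satisfies
$$\pm G(z)\ge1-\eta-2^\ell(\epsilon^2+B\epsilon)\ge1-\eta(2+B).$$
The polynomial $p$ thus contradicts Lemma 8(b). $\square$

### C.4 Each property rarely fails

Fix the $\epsilon$ of Lemma 10.

**Lemma 11.** *The probability that $S$ is matched and violates (P1) or (P2) is at most*
$$\epsilon^{-2}\big(D^2(\ell/n)^{2k}+DD'(\ell/n)^k\big).$$

*Proof.* Let $\mathbf P_A=\mathbb E[\chi_A\mathbf u\mathbf u^\top]$ and $\mathbf Q_A=\mathbb E[\chi_A\mathbf u\mathbf v^\top]$. These matrices do not depend on $S$. By Parseval's identity,
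$$\sum_A\|\mathbf P_A\|_F^2=\mathbb E\|\mathbf u\|^4=D^2,\qquad\sum_A\|\mathbf Q_A\|_F^2=\mathbb E\big[\|\mathbf u\|^2\|\mathbf v\|^2\big]=DD'.$$
We have $\widehat{f^2}(A)=\mathbf w_S^\top\mathbf P_A\mathbf w_S$ and $\widehat{fg}(A)=\mathbf w_S^\top\mathbf Q_A\mathbf b_S$. A violation of (P1) at $A$ thus requires $\|\mathbf P_A\|_F>\epsilon$, which holds for at most $D^2/\epsilon^2$ sets. A violation of (P2) requires $\|\mathbf Q_A\|_F>\epsilon$, which holds for at most $DD'/\epsilon^2$ sets. The claim follows from a union bound and $\mathbb P[A\subseteq S]\le(\ell/n)^{|A|}$. $\square$

**Lemma 12.** *Let $n\ge3$. In any family of pairwise disjoint matched selections, at most $C_1D'\log^2n$ violate (P3) or (P4), where $C_1$ depends only on $Z$.*

*Proof.* We treat the two properties separately. In each case, let $S_1,\dots,S_t$ be the violating selections, with thresholds $g_j=\langle\mathbf b_j,\mathbf v\rangle$. Note that $t\le n$.

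*Property (P3).* For each $j$, there is a signed non-constant character $\zeta_j$ on $S_j$ with $\mathbb E[\zeta_jg_j^2]>\epsilon$. By disjointness, the $\zeta_j(x)$ are independent uniform signs. Let
$$\mathbf X_j=\epsilon(\zeta_j-\epsilon/2)\,\mathbf b_j\mathbf b_j^\top,$$
and let $L(x)$ be the largest eigenvalue of $\sum_j\mathbf X_j$. Then
$$\frac{t\epsilon^2}2\le\mathbb E\Big[\mathbf v^\top\Big(\sum_j\mathbf X_j\Big)\mathbf v\Big]\le\mathbb E\big[\|\mathbf v\|^2L\big].$$

For independent random symmetric matrices, [20, Lemma 3.4] states that
$$\mathbb E\operatorname{tr}\exp\Big(\sum_j\mathbf X_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{\mathbf X_j}\Big).$$
Here $\mathbb Ee^{\mathbf X_j}\preceq\mathbf I$, because $e^{-\epsilon^2/2}\cosh\epsilon\le1$. Hence $\mathbb Ee^L\le D'$. The function $\|\mathbf v\|^2/D'$ is a probability density bounded by $D/D'$, so Jensen's inequality gives
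$$\mathbb E\big[\|\mathbf v\|^2L\big]\le D'\log\Big(\frac D{D'}\,\mathbb Ee^L\Big)\le D'\log D.$$
Since $D\le n^k$, we obtain $t\le2kD'\epsilon^{-2}\log n$.

*Property (P4).* The events $E_j=\{\mathbf e_{S_j}(x)\in Z_0\}$ are independent, each has probability at least $2^{-\ell}$, and $g_j\ge0$ on $E_j$. For $\lambda\in\{2^{-1},2^{-2},\dots\}$, let $K_\lambda(x)$ be the number of indices $j$ with $g_j(x)<-\lambda\|\mathbf v(x)\|$.

For any unit vector $\mathbf a$, there is a sum $\mathbf a'$ of at most $9/\lambda^2$ vectors of the form $\pm\frac\lambda3\mathbf b_j$ such that
$$|\langle\mathbf b_j,\mathbf a-\mathbf a'\rangle|\le\lambda/3\qquad\text{for all }j.$$
To find it, start from $\mathbf a'=0$. While some $j$ violates the inequality, add $\frac\lambda3\mathbf b_j$ with the sign of the inner product. Each step lowers $\|\mathbf a-\mathbf a'\|^2$ by more than $\lambda^2/9$. The number of possible sums is at most $(2t+1)^{9/\lambda^2}\le n^{18/\lambda^2}$.

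Let $J(\mathbf a')=\{j:\langle\mathbf b_j,\mathbf a'\rangle\le-2\lambda/3\}$. When $K_\lambda(x)>0$, apply the construction to $\mathbf a=\mathbf v(x)/\|\mathbf v(x)\|$. Every index counted by $K_\lambda(x)$ belongs to $J(\mathbf a')$. Every $j\in J(\mathbf a')$ has $g_j(x)<0$, so $x\notin E_j$. A union bound over $\mathbf a'$ gives, for $m>0$,
$$\mathbb P[K_\lambda\ge m]\le n^{18/\lambda^2}\exp(-2^{-\ell}m).$$

Take $m=C_2\lambda^{-2}\log n$ with $C_2=(k+19)2^\ell$. The probability is then at most $n^{-k-1}$. Since $\|\mathbf v\|^2K_\lambda\le Dn\le n^{k+1}$, it follows that
$$\mathbb E\big[\|\mathbf v\|^2K_\lambda\big]\le D'm+1\le2C_2D'\lambda^{-2}\log n.$$

Finally, $|g_j|\le\|\mathbf v\|$. Grouping the indices by dyadic scale, with $I=\lceil\log_4n\rceil$, gives the pointwise bound
$$\sum_j(g_j)_-^2\le\|\mathbf v\|^2\Big(1+4\sum_{i=1}^I4^{-i}K_{2^{-i}}\Big).$$
Taking expectations yields $t\epsilon^2\le D'(1+8C_2I\log n)$. $\square$

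*Proof of Theorem 3.* A random permutation of $[n]$ yields $\lfloor n/\ell\rfloor$ disjoint selections, each uniformly distributed. By Lemma 12, the probability that $S$ is matched and violates (P3) or (P4) is at most $C_1D'\log^2n/\lfloor n/\ell\rfloor$. Since $D\le n^k$, the bound of Lemma 11 is $O(DD'/n^k)$. By Lemma 10, every matched selection violates one of the four properties. Adding the two bounds and using $D'\le2d'$ and $D\le2(d+d')$ completes the proof. $\square$

## D Vanishing margins

To prove Theorem 5, we replace majority votes by weighted votes. These use only $O(j)$ variables and still allow symmetrization up to degree $j$ on a fine grid.

**Lemma 13.** *For every $j\ge2$, there are an integer $M\in[100j,200j]$, an ensemble $e$ on fewer than $800j$ variables, and distributions $\mu_z$ indexed by $z\in\Gamma=[-1,1]\cap M^{-2}\mathbb Z$, with the following properties. Under $\mu_z$, we have $e=z/2$. For each polynomial $P$ of degree $i\le j$, the function $z\mapsto\mathbb E_{\mu_z}[P]$ is a polynomial of degree at most $i$.*

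*Proof.* We use $\{0,1\}$-valued variables, which differ from signs by an affine change. Choose a prime $M\in[100j,200j]$. For $\mathbf a\in\{0,1\}^{M-1}$, let $L(\mathbf a)=\sum_iia_i$. We first construct, for each integer $t$, a $j$-wise uniform distribution $\nu_t$ supported on $\{L\equiv t\bmod M\}$.

Let $\varphi=M\cdot1_{L\equiv t}$. Expanding the indicator in the characters of $\mathbb Z_M$ gives, for $|A|\le2j$,
$$\big|\mathbb E[(\varphi-1)\chi_A]\big|\le\sum_{m=1}^{M-1}\prod_{i\notin A}|\cos(\pi mi/M)|\le M2^{j-M/6}=:\beta.$$
Indeed, for each $m$, at least $M/3$ of the residues $mi$ lie in $[M/4,3M/4]$, and their factors are at most $2^{-1/2}$.

The matrix $(\mathbb E[\varphi\chi_A\chi_{A'}])_{|A|,|A'|\le j}$ is therefore $\mathbf I+\Delta$, where each column of $\Delta$ has $\ell_1$ norm at most
$$N(M-1,j)\,\beta\le200j\cdot2^{-5j}\le\tfrac12.$$
Let $\mathbf 1_\emptyset$ be the unit vector at the empty set, and let $\boldsymbol\alpha=(\mathbf I+\Delta)^{-1}\mathbf 1_\emptyset$. The Neumann series gives $\|\boldsymbol\alpha-\mathbf 1_\emptyset\|_1\le1$, so $\varphi\sum_A\alpha_A\chi_A$ is non-negative. Its mean is one and its Fourier coefficients of orders $1,\dots,j$ vanish. We take it as the density of $\nu_t$.

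Now let $\mathbf b\in\{0,1\}^{3M}$ have Hamming weight $|\mathbf b|$, and define
$$e(\mathbf a,\mathbf b)=\frac{L(\mathbf a)-M(|\mathbf b|-M)}{2M^2}.$$
This function is affine and bounded by one. For $z=t/M^2\in\Gamma$, draw $\mathbf a\sim\nu_t$, and then draw $\mathbf b$ uniformly among the strings of weight $M+(L(\mathbf a)-t)/M$. This weight is an integer in $[0,3M]$. The resulting distribution $\mu_z$ has $e=z/2$.

Averaging $P$ over $\mathbf b$ gives a polynomial of degree at most $i$ in $(\mathbf a,|\mathbf b|)$, and hence in $(\mathbf a,t)$. The moments of $\nu_t$ up to order $j$ do not depend on $t$, which proves the last claim. $\square$

*Proof of Theorem 5.* The upper bound is Lemma 1. For the lower bound, let $(V,\mathbb R)$ match every pair, and put $d=\dim V$ and $m=\min(n,k(\rho))$.

*Bounded $m$.* The pairs $(1,1)$ and $(x_i,1)$ give functions $f_0,\dots,f_n\in V$ with $f_0>0$ and $x_if_i>0$. These functions are linearly independent: a non-trivial combination $\sum_i\alpha_if_i$ with $\alpha_0\ge0$ is positive at any $x$ with $\alpha_ix_i\ge0$ for all $i\ge1$. Thus $d\ge n+1\ge N(n,m)^{1/m}$. This proves the theorem when $m$ is at most any given absolute constant.

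We may therefore assume that $m$ is large. Since $k(\cdot)$ is finite and non-increasing, $\rho$ is then small. In particular, $\rho<1/100$ and, by Theorem 2, $k(\rho)\le\rho^{-1/2}\log(1/\rho)$. Let $j=\lfloor\kappa_0m\rfloor\ge2$, where $\kappa_0>0$ is a small absolute constant. Split the coordinates into an *address* of length $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$ others. We claim that, for an absolute constant $C_3$ independent of $\kappa_0$,
$$d\ge\min\Big\{\exp(n_1/8),\ \frac12\Big(\frac n{C_3j}\Big)^{j/2}\Big\}.\tag{3}$$
Suppose that (3) fails.

*Choosing an address.* By greedy packing and Hoeffding's inequality, there is a set $\mathcal C\subseteq\{-1,+1\}^{n_1}$ of size at least $\exp(n_1/8)>d$ whose distinct elements have inner products at most $n_1/2$.

Restrict $V$ to $\mathcal C\times\{-1,+1\}^{n_2}$, and let $d_0\le d$ be the dimension of the restriction. Choose points $x^1,\dots,x^{d_0}$ in this set that maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, there are functions $\psi_i$ with $|\psi_i|\le1$ such that, on this set,
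$$f=\sum_if(x^i)\psi_i\qquad\text{for all }f\in V.$$
Choose $\xi\in\mathcal C$ that is not the address of any $x^i$. From now on, Fourier coefficients are taken on the subcube with address $\xi$. The vector-valued function $\psi=(\psi_i)_i$ satisfies $\sum_A\|\widehat\psi(A)\|^2\le d$.

*Choosing a pair.* Place two copies $e_1,e_2$ of the ensemble of Lemma 13 on disjoint random sets of non-address coordinates. Their union $S$ has size less than $1600j\le n_2$. By averaging, some placement satisfies
$$\sum_{A\subseteq S,\ |A|>j}\|\widehat\psi(A)\|^2\le d\,(3200j/n)^j.$$
Writing $\xi'$ for the address of $x$, define the ensembles
$$h=\frac{e_1}9,\qquad r=\frac19\Big(e_2+4\Big(\frac{\langle\xi,\xi'\rangle}{n_1}-1\Big)\Big).$$

Let $(f,\gamma)$ match this pair. Some points are rejected, so $\gamma\ge0$. After increasing $\gamma$ slightly and rescaling, we may assume that $\gamma=1$. Each $x^i$ has $r(x^i)\le-\frac19<-\rho$, so $|f(x^i)|\le1$. Hence $|\widehat f(A)|\le\sqrt d\,\|\widehat\psi(A)\|$. By the Cauchy-Schwarz inequality,
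$$\sum_{A\subseteq S,\ |A|>j}|\widehat f(A)|\le2^{800j}\,d\,(3200j/n)^{j/2}=d\,(C_3j/n)^{j/2}\le\tfrac12,$$
where the equality defines $C_3$.

*Extracting a polynomial.* For $z\in\Gamma^2$, average $f$ over the subcube, drawing the variables of $e_1$ and $e_2$ independently from $\mu_{z_1}$ and $\mu_{z_2}$ and the remaining variables uniformly. Under this distribution, $(h,r)=z/18$. By Lemma 13 and the last display, the average is within $\frac12$ of a polynomial $p(z)$ of degree at most $j$.

Let $\tau$ be the least point of $\Gamma$ exceeding $18\rho$, so that $\tau\le18\rho+M^{-2}\le\frac12$. By (1),
$$p(\tau,\tau)-p(-\tau,\tau)\ge1,$$
and $|p|\le\frac32$ at the grid points of $[-1,1]\times[-1,-\tau]$. Let $H$ be the maximum of $|p|$ on this rectangle. Markov's inequality bounds the two partial derivatives there by $j^2H$ and $4j^2H$. Thus $H\le\frac32+5j^2M^{-2}H$, which gives $H\le2$. Lemma 7 now implies
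$$1\le2\pi j\tau\exp(4j\sqrt\tau).\tag{4}$$

If $18\rho\le M^{-2}$, then $\tau\le2\cdot10^{-4}j^{-2}$ and (4) is false. Otherwise $\tau\le36\rho$. Since $j\le\kappa_0\rho^{-1/2}\log(1/\rho)$, the right-hand side of (4) is then at most
$$72\pi\kappa_0\,\rho^{1/2-24\kappa_0}\log(1/\rho),$$
which is less than one for small $\kappa_0$. This contradiction proves (3).

*Conclusion.* Take $\kappa_0\le C_3^{-2}$. Then $n/(C_3j)\ge(n/j)^{1/2}\ge(3n/m)^{1/2}$, and $j\ge\kappa_0m/2$. Since $m\log(3n/m)=O(n)$, inequality (3) gives $\log d=\Omega(m\log(3n/m))$. The theorem follows because $\log N(n,k(\rho))\le m\log(3n/m)$. $\square$
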